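\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{conj}{Conjecture}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ind}{ind}

\begin{document}
\title{Nondegenerate trust-region and $p$-regularized ($p\ge 3$) subproblems: steepest descent connects two stationary points exactly when the Morse index drops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stationary values of the trust-region and $p$-regularized subproblems are known to be ordered by their multipliers. We determine the dynamics behind this order for the projected gradient method on the ball (step size times largest Hessian eigenvalue less than one), the gradient flow on the sphere, and the $p$-regularized gradient flow with $p\ge3$. If all stationary points are nondegenerate, a trajectory leads from one of them to another if and only if the Morse index drops. Under the same assumption both flows are Morse--Smale, and the Morse indices determine them up to topological conjugacy on their global attractors. In dimension $n\ge2$ this gives exactly $2^{n-1}$ and $2^n$ classes, respectively. For the ball and the regularized problem, and without assuming nondegeneracy, a local nonglobal minimizer is reached from every nonminimizing stationary point, and its basin is one side of a Lipschitz graph.
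\end{abstract}

\section{Introduction}\label{sec1}
The trust-region subproblem (TRS) asks for the minimum of a quadratic function on a Euclidean ball. Its global minimizers were characterized by Gay \cite{G81} and by Mor\'e and Sorensen \cite{MS83}. Mart\'inez \cite{M94} showed that there is at most one further local minimizer, and Wang and Xia \cite{WX20} characterized it. In the $p$-regularized subproblem ($p$-RS), a power of the norm replaces the constraint; the case $p=3$ is the step of Nesterov and Polyak \cite{NP06}. Its local minimizers were described by Hsia, Sheu and Yuan \cite{HSY17}.

The other stationary points are also highly organized \cite{G80,LPR98}. Wang, Song and Xia \cite{WSX21} proved for both problems that the objective value at a stationary point is a decreasing function of its multiplier. They deduced that a local nonglobal minimizer has the second smallest stationary value. Such an order tells us which transitions are forbidden to a descent method. It does not tell us which ones occur, or from which points the method is trapped at the local nonglobal minimizer.

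Existing analyses of first-order methods concentrate on reaching a global minimizer. Tao and An \cite{TA98} use restarts. Beck and Vaisbourd \cite{BV18} and Carmon and Duchi \cite{CD19} start in an invariant region that excludes the local nonglobal minimizer, and randomize in the hard case. Jiang and Li \cite{JL22} obtain local rates, and general results show that strict saddles are almost always avoided \cite{L19}. The full phase portrait is classical when the linear term vanishes, since the flow is then a normalized linear flow \cite{HM94}. We know of no description of it for a general linear term. The main difficulty is transversality of stable and unstable manifolds. It is generic among all gradient flows \cite{S61}, but in a given family it can fail, and the connections can then change while the stationary points remain nondegenerate. Families in which it is automatic are rare. The best known are scalar parabolic equations on an interval \cite{H85,A86} and tridiagonal cooperative systems \cite{FO88}.

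In this paper we study the projected gradient method for (TRS) under a standard step size bound, the gradient flow on the sphere, and the gradient flow of ($p$-RS) for $p\ge3$. For every instance whose stationary points are nondegenerate, we prove that a trajectory leads from one stationary point to another exactly when the Morse index drops (Theorem \ref{thm:conn}). For the same instances, transversality is automatic in both flows (Theorem \ref{thm:ms}), and each flow is conjugate on its global attractor to an explicit model that depends only on the Morse indices (Theorem \ref{thm:join}). For (TRS) and ($p$-RS), $p\ge3$, we also strengthen the main theorem of \cite{WSX21} without assuming nondegeneracy: every nonminimizing stationary point has a trajectory descending to the local nonglobal minimizer, if there is one, and the basins of the two minimizers are the two sides of a Lipschitz graph (Theorem \ref{thm:basin}).

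The proofs rest on one observation. After a rescaling, each of the three dynamics is a linear system with a scalar feedback. The feedback is the norm of the present state for the sphere, the $L^\infty$ norm of the past for (TRS), and the $L^{p-2}$ norm of the past for ($p$-RS). On functions of a given exponential growth rate, the squared gain of this loop is bounded by the secular function, so the loop is a contraction wherever that function is below one. We then use the Lyapunov--Perron method. Gain conditions for invariant manifolds appear in the work of Smith \cite{S86} and Miklav\v{c}i\v{c} \cite{M91}, and decoupling along invariant manifolds in that of Palmer \cite{P75}.

Section \ref{sec2} describes the stationary points and the rescaling. Section \ref{sec3} treats connections and basins, and Section \ref{sec4} treats transversality and the classification. Section \ref{sec5} contains a counterexample for a more general regularizer and a conjecture for $2<p<3$.

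\section{Preliminaries}\label{sec2}
Let $n\ge2$ and $f(x)=\frac12x^TQx+c^Tx$. After a rotation, $Q={\rm diag}(\alpha_1,\dots,\alpha_n)$ with $\alpha_1\le\dots\le\alpha_n$. As in \cite{WSX21}, we assume $\alpha_1<0$. The three problems are
\[
{\rm(TRS)}\ \min_{\|x\|\le1}f(x),\qquad
{\rm(TRS_e)}\ \min_{\|x\|=1}f(x),\qquad
(p\text{-RS})\ \min_{x\in\R^n}\ g(x)=f(x)+\frac\sigma p\|x\|^p .
\]
Throughout, $\sigma>0$, $p\ge3$ and $\theta=p-2\ge1$.

\subsection{Stationary points of (TRS) and ($p$-RS)}
A \emph{stationary point} is a KKT point of (TRS) or (TRS$_{\rm e}$), or a critical point of $g$. Put $\Lambda=\R$ for (TRS$_{\rm e}$) and $\Lambda=(0,\infty)$ otherwise. Put $r(\lambda)=(\lambda/\sigma)^{1/\theta}$ for ($p$-RS) and $r(\lambda)=1$ otherwise. Then $x$ is stationary with multiplier $\lambda\in\Lambda$ if and only if
\[
(Q+\lambda I)x=-c,\qquad \|x\|=r(\lambda).
\]
Any other stationary point has multiplier $0$ and satisfies $Qx=-c$, with $\|x\|\le1$ for (TRS) and $x=0$ for ($p$-RS). We write $\lambda(x)$ for the multiplier of $x$.

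The \emph{reduced Hessian} at $x$ is $Q+\lambda(x)I$ restricted to $x^\perp$ if the constraint is active, $Q$ at an interior point of the ball, and $\nabla^2g(x)$ for ($p$-RS). Its number of negative eigenvalues is the Morse index $\ind x$. The point is \emph{nondegenerate} if the reduced Hessian is nonsingular and, for a boundary point of (TRS), $\lambda(x)>0$. An instance is nondegenerate if all its stationary points are. By Sard's theorem, this holds for every $Q$ and almost every $c$.

Let $k(\lambda)=\#\{i:\alpha_i+\lambda<0\}$, and let $x_\lambda=-(Q+\lambda I)^{-1}c$ when the inverse exists. We use the secular function in the form
\[
\psi(\lambda)=\sum_{i:\,c_i\neq0}\frac{c_i^2}{(\alpha_i+\lambda)^2\,r(\lambda)^2}\in[0,\infty],\qquad\lambda\in\Lambda .
\]
It tends to $0$ as $|\lambda|\to\infty$. On an interval without poles each term is strictly log-convex, so $\psi$ is strictly convex there unless $c=0$. The open set
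\[
\Gamma=\{\gamma\in\Lambda:\ Q+\gamma I\text{ is nonsingular and }\psi(\gamma)<1\}
\]
contains no multiplier.

We need two known results.

\begin{lem}[\cite{WSX21}, Lemmas 3.1 and 4.1; \cite{G80}]\label{lem:mono}
Stationary points with equal multipliers have equal objective values, and a larger multiplier gives a strictly smaller value.
\end{lem}
For (TRS$_{\rm e}$) this follows from Gander's identity $f(b)-f(a)=\frac14(\lambda(a)-\lambda(b))\|a-b\|^2$.

\begin{lem}[\cite{WX20}, Theorem 3.1; \cite{LPR98}, Proposition 3.5; \cite{HSY17}, Theorem 3.2]\label{lem:lng}
The multiplier $\underline\lambda$ of a local nonglobal minimizer of (TRS) or ($p$-RS) satisfies $\max\{0,-\alpha_2\}<\underline\lambda<-\alpha_1$ and $\psi'(\underline\lambda)>0$.
\end{lem}

The next two lemmas are elementary properties of the secular function. We include proofs in order to cover repeated eigenvalues and zero entries of $c$.

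\begin{lem}\label{lem:index}
Let $\lambda\in\Lambda$ and $H=Q+\lambda I$.
\begin{enumerate}[(a)]
\item If $H$ is nonsingular, then $\lambda$ is a multiplier if and only if $\psi(\lambda)=1$. Its only stationary point $x_\lambda$ is nondegenerate if and only if $\psi'(\lambda)\ne0$. The index is $k(\lambda)$ if $\psi'(\lambda)<0$ and $k(\lambda)-1$ if $\psi'(\lambda)>0$.
\item If $H$ is singular, then $\lambda$ is a multiplier if and only if $\psi(\lambda)\le1$. If it is a multiplier of a nondegenerate instance, then $\psi(\lambda)<1$, $\dim\ker H=1$, and $\lambda$ has exactly two stationary points, both of index $k(\lambda)$.
\end{enumerate}
\end{lem}
\begin{proof}
The criteria for $\lambda$ to be a multiplier are immediate. Let $x$ be a stationary point with this multiplier, and put
\[
\nu=r(\lambda)r'(\lambda),\qquad B=\begin{bmatrix}H&x\\x^T&-\nu\end{bmatrix}.
\]
For the constrained problems $\nu=0$. For ($p$-RS) we have $\nu>0$ and $\nabla^2g(x)=H+xx^T/\nu$. In both cases $B$ has $\ind x+1$ negative eigenvalues and the same nullity as the reduced Hessian. In (a), the Schur complement of $H$ in $B$ is $-\nu-x^TH^{-1}x=\frac12r(\lambda)^2\psi'(\lambda)$, which gives the claim.

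In (b), the stationary points are $-H^\dagger c+v$ with $v\in\ker H$ and $\|v\|^2=r(\lambda)^2(1-\psi(\lambda))$. Every vector of $\ker H$ orthogonal to $v$ is annihilated by the reduced Hessian. Nondegeneracy therefore forces $v\ne0$ and $\ker H$ to be a single coordinate axis, say the $i$th. The block $\left[\begin{smallmatrix}0&x_i\\x_i&-\nu\end{smallmatrix}\right]$ of $B$ has one negative eigenvalue, and its Schur complement is $H$ with row and column $i$ deleted. Hence $\ind x=k(\lambda)$.
\end{proof}

\begin{lem}\label{lem:band}
For a nondegenerate instance there are $q\ge0$ and points $\gamma_0>\dots>\gamma_q$ of $\Gamma$ with the following properties, where $k_j=k(\gamma_j)$, $k_0=0$ and $d_j=k_j-k_{j-1}\ge1$.
\begin{enumerate}[(i)]
\item For $1\le j\le q$, exactly two stationary points $a_j,b_j$ have multipliers in $(\gamma_j,\gamma_{j-1})$, and
\[
\lambda(a_j)\le\lambda(b_j),\qquad\ind b_j=k_{j-1},\qquad\ind a_j=k_j-1 .
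\]
If $d_j\ge2$, then $\lambda(a_j)<-\alpha_i<\lambda(b_j)$ for $k_{j-1}<i\le k_j$, and $c_i\ne0$ for one of these $i$.
\item For (TRS$_e$), $k_q=n$ and there is no other stationary point. For (TRS) and ($p$-RS) there is exactly one more, $b_{q+1}$, with $\lambda(b_{q+1})<\gamma_q$ and $\ind b_{q+1}=k_q$.
\item Every multiplier lies in the closure of $\Gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
Call the components of $\Lambda\setminus\Gamma$ \emph{bands}. The equation $\psi=1$ has finitely many roots. By Lemma \ref{lem:index} they are simple and differ from all $-\alpha_i$. So there are finitely many bands, and each is either a single point as in Lemma \ref{lem:index}(b) or an interval in whose interior $\psi>1$. Such an interior contains no multiplier. If $[\lambda',\lambda'']\subset\Lambda$ is a band of positive length, then $\psi'(\lambda')>0>\psi'(\lambda'')$, so by convexity it contains a pole.

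Number the compact bands $1,\dots,q$ from right to left. Take $\gamma_0$ to the right of all bands and $\gamma_j\in\Gamma$ just to the left of band $j$. Since $k$ is constant on each component of $\Gamma$, Lemma \ref{lem:index} gives (i). For (TRS$_{\rm e}$) all bands are compact, which gives (ii) and (iii).

For the other two problems consider the limit $\psi(0+)$. If $\psi(0+)>1$, then $0$ is not a multiplier and there is one more band $(0,\bar\lambda]$. It carries one stationary point, of index $k(\bar\lambda)=k_q$. If $\psi(0+)\le1$, which for ($p$-RS) means $c=0$, then $0$ is a multiplier. Nondegeneracy forces $\psi(0+)<1$ and $\det Q\ne0$. The stationary point is then unique and has index $k(0)=k_q$, and $\Gamma$ contains an interval $(0,\varepsilon)$. In both cases (ii) and (iii) follow.
\end{proof}

\subsection{Three descent dynamics and their lifts}
Let $\Pi$ be the projection onto the unit ball, and let $h>0$ satisfy $h\alpha_n<1$. We attach to (TRS), (TRS$_{\rm e}$) and ($p$-RS), respectively, the dynamics
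\begin{align*}
&{\rm(PG)}&x(t+h)&=\Pi\big(x(t)-h\nabla f(x(t))\big),&&t\in\T=h\mathbb Z,\\
&{\rm(SF)}&\dot x&=-(I-xx^T)\nabla f(x),\quad\|x\|=1,&&t\in\T=\R,\\
&{\rm(RF)}&\dot x&=-\nabla g(x),&&t\in\T=\R .
\end{align*}
A trajectory is \emph{full} if it is defined on all of $\T$. For distinct stationary points, $a\to b$ means that some full trajectory tends to $a$ as $t\to-\infty$ and to $b$ as $t\to+\infty$.

In (RF) we have $\frac{d}{dt}\|x\|\le-\frac\sigma2\|x\|^{1+\theta}$ outside some ball. Thus forward trajectories are bounded, and a trajectory through a point outside that ball blows up in finite backward time. The union $\A$ of the full trajectories is therefore compact; it is the global attractor. For (SF), $\A$ is the sphere.

The objective strictly decreases along nonconstant trajectories of the flows. A step of (PG) from a feasible point decreases it by at least $\|x(t+h)-x(t)\|^2/(2h)$. By the usual argument, every limit set at $\pm\infty$ is a compact connected set of stationary points, and hence a single point if the instance is nondegenerate. By Lemma \ref{lem:mono},
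\begin{equation}\label{eq:order}
a\to b\quad\Longrightarrow\quad\lambda(a)<\lambda(b).
\end{equation}

For the flows put $Du=\dot u$ and $e_\gamma(t)=e^{\gamma t}$. For (PG) put $Du(t)=(u(t+h)-u(t))/h$ and $e_\gamma(t)=(1+h\gamma)^{t/h}$. Then $De_\gamma=\gamma e_\gamma$, and $e_{-\alpha_i}>0$ for all $i$. In the three cases the multiplier extends to the continuous function
\[
\lambda(x)=\frac{\max\{1,\|x-h\nabla f(x)\|\}-1}{h},\qquad\lambda(x)=-x^T\nabla f(x),\qquad\lambda(x)=\sigma\|x\|^\theta .
\]
A \emph{lift} of a trajectory $x$ is a pair $Z=(z,m)$ with $m>0$, $Dm=\lambda(x)m$ and $z=mx$. It is unique up to a positive factor. A stationary point $a$ has the lift $Z_a=e_{\lambda(a)}\cdot(a,1)$. Direct substitution gives the linear equation
\begin{equation}\label{eq:lin}
Dz=-Qz-mc,
\end{equation}
together with, respectively,
\begin{equation}\label{eq:m}
m(t+h)=\max\{m(t),\|z(t+h)\|\},\qquad m=\|z\|,\qquad D(m^\theta)=\theta\sigma\|z\|^\theta .
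\end{equation}
Conversely, if $m>0$, these equations make $(z,m)$ a lift of the trajectory $z/m$.

To integrate \eqref{eq:m}, define for a function $u\ge0$ and a number $\mu\ge0$
\begin{align*}
&{\rm(PG)}&\M u(t)&=\sup_{s\le t}u(s),&\M_\mu u&=\max\{\mu,\M u\},\\
&{\rm(SF)}&\M u(t)&=u(t),&\M_\mu u&=\M u,\\
&{\rm(RF)}&\M u(t)&=\Big(\theta\sigma\int_{-\infty}^tu(s)^\theta\,ds\Big)^{1/\theta},&\M_\mu u&=\big(\mu^\theta+(\M u)^\theta\big)^{1/\theta}.
\end{align*}
The operator $\M$ is monotone, positively homogeneous and subadditive. For (RF), subadditivity is Minkowski's inequality and requires $p\ge3$. Whenever the terms are finite,
\begin{equation}\label{eq:gain}
|\M_\mu u-\M_\mu u'|\le\M|u-u'|,\qquad\M e_\gamma=\frac{e_\gamma}{r(\gamma)}\quad(\gamma\in\Lambda).
\end{equation}
Here and below, $|\cdot|$ and $\|\cdot\|$ are applied to functions pointwise.

By a \emph{solution} we mean a continuous pair $Z=(z,m):\T\to\R^{n+1}$ that satisfies \eqref{eq:lin} and $m=\M_\mu\|z\|$ for some $\mu\ge0$. For (PG) and (RF), $m$ is nondecreasing and one can always take $\mu=m(-\infty)$. If $m(t_0)=0$, then $Z$ vanishes for $t\le t_0$, and also for $t>t_0$ by induction or Gronwall's inequality. Hence \emph{the nonzero solutions are exactly the lifts of full trajectories}.

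Finally, let $Z$ lift a trajectory with limits $a$ at $-\infty$ and $b$ at $+\infty$, and let $\gamma\in\Gamma$. Since $Dm/m$ converges to $\lambda(a)$ and $\lambda(b)$, which differ from $\gamma$,
\begin{equation}\label{eq:growth}
Z=O(e_\gamma)\text{ at }-\infty\iff\lambda(a)>\gamma,\qquad Z=O(e_\gamma)\text{ at }+\infty\iff\lambda(b)<\gamma .
\end{equation}

\section{On connecting trajectories of (TRS) and ($p$-RS)}\label{sec3}
We begin with the contraction property, which holds for all three dynamics and does not require nondegeneracy.

Fix $\gamma'\le\gamma$ in $\Gamma$, and put
\[
w=e_{\gamma'}+e_\gamma,\qquad J=\{i:\ \gamma'<-\alpha_i<\gamma\}.
\]
Let $X$ be the Banach space of Borel functions $\eta$ on $\T$ with $\|\eta\|_X=\sup|\eta|/w<\infty$. Differential equations with data in $X$ are understood almost everywhere, for locally absolutely continuous functions. The function
\[
u_i=\frac{e_{\gamma'}}{\alpha_i+\gamma'}+\frac{e_\gamma}{\alpha_i+\gamma}
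\]
satisfies $(D+\alpha_i)u_i=w$. In discrete time, we extend quotients by $e_{-\alpha_i}$ to $\R$ by linear interpolation. Then $u_i/e_{-\alpha_i}$ is strictly increasing and vanishes at exactly one point $t_i\in[-\infty,\infty]$. Namely, $t_i=-\infty$ if $-\alpha_i<\gamma'$, $t_i=+\infty$ if $-\alpha_i>\gamma$, and $t_i$ is finite if $i\in J$. For a continuous $\zeta:\T\to\R^n$ put
\[
\ell(\zeta)=\big((\zeta_i/e_{-\alpha_i})(t_i)\big)_{i\in J}\in\R^J .
\]

\begin{lem}\label{lem:fix}
Let $\N:X^n\to X$ satisfy $|\N\zeta-\N\zeta'|\le\M\|\zeta-\zeta'\|$. For each $\xi\in\R^J$ there is exactly one $\zeta\in X^n$ with
\begin{equation}\label{eq:fix}
D\zeta=-Q\zeta-(\N\zeta)\,c,\qquad\ell(\zeta)=\xi .
\end{equation}
If $\gamma'=\gamma$, the second condition is void. In that case $\|\zeta\|_X\le K\|\N0\|_X$, and the functions $\zeta$ belonging to two such maps $\N,\N'$ differ by at most $K\sup_{\zeta'}\|\N\zeta'-\N'\zeta'\|_X$, where $K$ does not depend on the maps.
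\end{lem}
\begin{proof}
The equation $(D+\alpha_i)u=\eta$ says that the derivative of $u/e_{-\alpha_i}$ is $\eta$ times a fixed positive weight. This derivative is $e^{\alpha_it}\eta(t)$ in continuous time, and $\eta(t)/e_{-\alpha_i}(t+h)$ on $(t,t+h)$ in discrete time. For $\eta\in X$, let $T_i\eta$ be the function $u$ obtained by integrating from $t_i$. The same integral with $w$ in place of $\eta$ gives $u_i$, so the integral converges and
\[
|T_i\eta|\le\|\eta\|_X\,|u_i| .
\]
Thus $T\eta=(-c_iT_i\eta)_i$ satisfies $D\zeta=-Q\zeta-\eta c$, and
\[
\|T\eta\|\le\|\eta\|_X\,\|e_{\gamma'}x_{\gamma'}+e_\gamma x_\gamma\|\le\|\eta\|_X\big(\|x_{\gamma'}\|e_{\gamma'}+\|x_\gamma\|e_\gamma\big).
\]
By subadditivity of $\M$ and \eqref{eq:gain},
\begin{equation}\label{eq:key}
\M\|T\eta\|\le\kappa\,\|\eta\|_X\,w,\qquad\kappa=\max\{\psi(\gamma'),\psi(\gamma)\}^{1/2}<1 .
\end{equation}

The function $e_{-\alpha_i}$ belongs to $X$ exactly when $i\in J$. Let $\zeta^0$ have entries $\xi_ie_{-\alpha_i}$ for $i\in J$ and $0$ otherwise. Then $T\eta+\zeta^0$ is the only $\zeta\in X^n$ with $D\zeta=-Q\zeta-\eta c$ and $\ell(\zeta)=\xi$. So \eqref{eq:fix} is equivalent to $\eta=\N(T\eta+\zeta^0)$. By \eqref{eq:key}, the right-hand side is a $\kappa$-contraction of $X$. All assertions follow from the contraction principle.
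\end{proof}

For $v\in\R^n$ and $\gamma\in\Gamma$, let $G_v$ be the function with entries
\[
(G_v)_i=v_i\,e_{-\alpha_i}\one_{t\ge0}\ \text{ if }\alpha_i+\gamma>0,\qquad(G_v)_i=-v_i\,e_{-\alpha_i}\one_{t<0}\ \text{ if }\alpha_i+\gamma<0 .
\]
Then $\|G_v\|\le\|v\|e_\gamma$. Both pieces of $G_v$ satisfy $Dz=-Qz$. When the left piece is continued to $t=0$, the right piece exceeds it there by $v$.

The next lemma joins the past of any solution to the future of any other.

\begin{lem}\label{lem:splice}
Let $\gamma\in\Gamma$ and let $Z^-,Z^+$ be solutions. There is exactly one solution $Z=\langle Z^-,Z^+\rangle$ with $Z-Z^-=O(e_\gamma)$ at $-\infty$ and $Z-Z^+=O(e_\gamma)$ at $+\infty$. For the two flows there is a constant $K$, independent of $Z^\pm$, such that
\begin{equation}\label{eq:shadow}
\|Z(t)-Z^\pm(t)\|\le K\,\|Z^+(0)-Z^-(0)\|\,e^{\gamma t}\qquad(\pm t\ge0).
\end{equation}
\end{lem}
\begin{proof}
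Let $(\bar z,\bar m)$ equal $Z^-$ for $t<0$ and $Z^+$ for $t\ge0$. Put $v=z^-(0)-z^+(0)$ and $\hat z=\bar z+G_v$. The two pieces of $\hat z$ match at $0$, so $D\hat z=-Q\hat z-\bar mc$. Put $\mu=m^-(-\infty)$ for (PG) and (RF), and $\mu=0$ for (SF). Take $\gamma'=\gamma$ and
\[
\N\zeta=\M_\mu\|\hat z+\zeta\|-\bar m .
\]
The Lipschitz condition of Lemma \ref{lem:fix} follows from \eqref{eq:gain}. It remains to check that $\N0\in X$.

By \eqref{eq:gain}, $\N0$ differs from $E=\M_\mu\|\bar z\|-\bar m$ by at most $\|v\|e_\gamma/r(\gamma)$. We have $E=0$ for $t<0$, and everywhere for (SF). For $t\ge0$, both terms of $E$ have the form
\[
\max\Big\{A,\ \max_{0\le s\le t}\|z^+(s)\|\Big\}\ \text{ for (PG)},\qquad\Big(A^\theta+\theta\sigma\int_0^t\|z^+\|^\theta\,ds\Big)^{1/\theta}\ \text{ for (RF)},
\]
with two constants $A$. For (RF) these are $m^-(0)$ and $m^+(0)$. Both expressions are $1$-Lipschitz in $A$, and $e_\gamma(t)\ge1$ because $\gamma>0$ in these cases. Hence $\N0\in X$. For the flows, its norm is at most a constant times $\|Z^+(0)-Z^-(0)\|$.

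Let $\zeta$ be given by Lemma \ref{lem:fix}. Then $Z=(\hat z+\zeta,\ \bar m+\N\zeta)$ is a solution with all the stated properties. Conversely, any solution with the stated asymptotics satisfies $m=\M_\mu\|z\|$ with the same $\mu$. Then $z-\hat z$ lies in $X^n$ and satisfies \eqref{eq:fix}, so it equals $\zeta$.
\end{proof}

\begin{cor}\label{cor:gap}
If $a,b$ are stationary and $\lambda(a)<\gamma<\lambda(b)$ for some $\gamma\in\Gamma$, then $a\to b$.
\end{cor}
\begin{proof}
The solution $Z=\langle Z_a,Z_b\rangle$ satisfies $Z/e_{\lambda(a)}\to(a,1)$ at $-\infty$ and $Z/e_{\lambda(b)}\to(b,1)$ at $+\infty$.
\end{proof}

We can now determine all connections.

\begin{thm}\label{thm:conn}
Consider (PG) with $h\alpha_n<1$, (SF), or (RF) with $p\ge3$, for a nondegenerate instance. For distinct stationary points $a$ and $b$,
\[
a\to b\quad\Longleftrightarrow\quad\ind a>\ind b .
\]
\end{thm}
\begin{proof}
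We use the notation of Lemma \ref{lem:band}. Suppose first that some $\gamma_j$ separates the two multipliers. Then the point with the smaller multiplier has the strictly larger index. Corollary \ref{cor:gap} gives a connection from it to the other point, and \eqref{eq:order} excludes the reverse connection.

Otherwise $\{a,b\}=\{a_j,b_j\}$ for some $j$. Here $\ind a_j-\ind b_j=d_j-1$, and \eqref{eq:order} excludes $b_j\to a_j$. Let $C_j$ be the cone of solutions that are $O(e_{\gamma_j}+e_{\gamma_{j-1}})$. These satisfy $m=\M\|z\|$, since $m(-\infty)=0$ for (PG) and (RF). Apply Lemma \ref{lem:fix} with $(\gamma',\gamma)=(\gamma_j,\gamma_{j-1})$ and $\N\zeta=\M\|\zeta\|$. It shows that
\begin{equation}\label{eq:chart}
C_j\to\R^{d_j},\qquad(z,m)\mapsto\ell(z),
\end{equation}
is a positively homogeneous bijection. By \eqref{eq:order} and \eqref{eq:growth}, the nonzero elements of $C_j$ are the lifts of $a_j$, of $b_j$, and of the trajectories from $a_j$ to $b_j$. Thus $a_j\to b_j$ if and only if $\R^{d_j}$ has more than two rays, that is, if and only if $d_j\ge2$.
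\end{proof}

The next theorem needs no nondegeneracy assumption. As the objective decreases along trajectories, part (i) contains the second smallest value property of \cite{WSX21} for (TRS) and for $p\ge3$. In part (ii), the starting point of (PG) may be infeasible.

\begin{thm}\label{thm:basin}
Consider (PG) with $h\alpha_n<1$, or (RF) with $p\ge3$. Suppose that a local nonglobal minimizer $\underline x$ exists. Then $c_1\ne0$, the global minimizer $x^*$ is unique, and the following hold.
\begin{enumerate}[(i)]
\item Every stationary point $a\notin\{\underline x,x^*\}$ satisfies both $a\to\underline x$ and $a\to x^*$.
\item There is a Lipschitz function $\chi:\R^{n-1}\to\R$ such that the basins of attraction of $\underline x$ and $x^*$ are, respectively,
\[
\{x:\ c_1(x_1-\chi(x_2,\dots,x_n))>0\}\quad\text{and}\quad\{x:\ c_1(x_1-\chi(x_2,\dots,x_n))<0\}.
\]
In particular, all other stationary points lie on the common boundary of the two basins.
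\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{lem:lng}, $\psi'(\underline\lambda)>0$. The terms of $\psi$ with $i\ge2$ decrease near $\underline\lambda$, so $c_1\ne0$. Choose $\gamma<\underline\lambda$ with $[\gamma,\underline\lambda)\subset\Gamma$; then $k(\gamma)=1$. By convexity, $\psi>1$ on $(\underline\lambda,-\alpha_1]$. On $(-\alpha_1,\infty)$, $\psi$ decreases from $\infty$ to $0$ with negative derivative. Hence exactly one stationary point other than $\underline x$ has multiplier at least $\gamma$. By Lemma \ref{lem:mono} it is the unique global minimizer, and Corollary \ref{cor:gap} gives (i).

By Lemma \ref{lem:index}(a), the reduced Hessians at $\underline x$ and $x^*$ are positive definite. So both points are attracting, and their basins are open. For (PG), this follows because the derivative of the iteration map at either point is $(1+h\lambda)^{-1}(I-xx^T)(I-hQ)$, whose eigenvalues lie in $[0,1)$.

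Let $W$ be the complement of the two basins. Limit sets are connected, so a trajectory starting in $W$ accumulates only at stationary points with multipliers below $\gamma$. Its lift is therefore $O(e_\gamma)$ at $+\infty$. The lift of a trajectory starting outside $W$ is not.

Given $y\in\R^{n-1}$, put $v=(0,y)$ and apply Lemma \ref{lem:fix} with $\gamma'=\gamma$ and
\[
\N\zeta=\one_{t\ge0}\,\M_1\big(\one_{t>0}\|G_v+\zeta\|\big).
\]
This maps into $X$ because $\gamma>0$. For $t\le0$, the resulting $\zeta_i$ is a multiple of $e_{-\alpha_i}$ and is $O(e_\gamma)$, so it vanishes there if $i\ge2$. Put $\chi(y)=\zeta_1(0)$. On $t\ge0$, the pair $(G_v+\zeta,\N\zeta)$ is an $O(e_\gamma)$ lift of the trajectory starting at $(\chi(y),y)$. Hence this point lies in $W$.

Conversely, let $(x_1,y)\in W$, and let $(z,m)$ be the lift of its trajectory with $m(0)=1$. Extend $z-G_v$ to $t<0$ by $(x_1e_{-\alpha_1},0,\dots,0)$. The extension lies in $X^n$ and satisfies \eqref{eq:fix}, so $x_1=\chi(y)$. Thus $W$ is the graph of $\chi$. Replacing $y$ by $y'$ changes $\N\zeta$ by at most $\|y-y'\|e_\gamma/r(\gamma)$, so $\chi$ is Lipschitz by Lemma \ref{lem:fix}.

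The two sides of the graph are connected, and their union is the union of two disjoint nonempty open basins. Each side is therefore one basin. To tell them apart we use the sign invariance noted in \cite{BV18,CD19}. By \eqref{eq:lin}, $c_1z_1/e_{-\alpha_1}$ is decreasing, so the half-space $c_1x_1<0$ is forward invariant. On the other hand, $c_1\underline x_1=-c_1^2/(\alpha_1+\underline\lambda)>0$. The side $c_1(x_1-\chi)<0$ meets that half-space, so it is the basin of $x^*$.
\end{proof}

\section{On phase portraits of the gradient flows}\label{sec4}
This section concerns (SF) and (RF) for a nondegenerate instance. All equilibria are then hyperbolic, and $\dim W^u(a)=\ind a$, where $W^u$ and $W^s$ denote unstable and stable manifolds.

\begin{thm}\label{thm:ms}
For every nondegenerate instance, (SF) and (RF) with $p\ge3$ are Morse--Smale. That is, $W^u(a)$ and $W^s(b)$ intersect transversally for all stationary points $a,b$.
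\end{thm}
\begin{proof}
For $a=b$ this is hyperbolicity. Let $x$ be a trajectory from $a$ to $b\ne a$, with lift $(z,m)$ and $m(0)=1$. Let $\delta>0$ be the least modulus of an eigenvalue of the reduced Hessian at $a$. We use two standard consequences of hyperbolicity for functions $v(t)$ satisfying the variational equation along $x$ (see \cite{C78} for the underlying exponential dichotomies):
\begin{itemize}
\item if $v(t)\to0$ as $t\to+\infty$, then $v(0)\in T_{x(0)}W^s(b)$;
\item if $\limsup_{t\to-\infty}|t|^{-1}\log\|v(t)\|<\delta$, then $v(0)\in T_{x(0)}W^u(a)$.
\end{itemize}
By \eqref{eq:order} and Lemma \ref{lem:band}(iii), there is $\gamma\in\Gamma$ with
\begin{equation}\label{eq:choice}
|\gamma-\lambda(a)|<\min\{\delta,\ \lambda(b)-\lambda(a)\}.
\end{equation}

Take $\gamma'=\gamma$, and linearize the feedback along $z$ by putting
\[
L\zeta=x^T\zeta\ \text{ for (SF)},\qquad L\zeta(t)=\theta\sigma\,m(t)^{1-\theta}\int_{-\infty}^t\|z\|^{\theta-2}z^T\zeta\,ds\ \text{ for (RF)},
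\]
where $\|z\|^{\theta-2}z$ is read as $0$ at $z=0$. Then $|L\zeta|\le\M\|\zeta\|$. For (RF) this follows from H\"older's inequality and $\M\|z\|\le m$.

Suppose that $\dot\zeta=-Q\zeta-(L\zeta)c$ on an interval, and put $\omega=L\zeta/m$. We claim that
\[
v=\zeta/m-\omega x
\]
satisfies the variational equation there. For (SF), $\zeta$ satisfies the variational equation of $\dot z=-Qz-\|z\|c$, and $v$ is its image under the derivative of $z\mapsto z/\|z\|$. For (RF), differentiating $m^\theta\omega$ gives $\dot\omega=\theta\sigma\|x\|^{\theta-2}x^Tv$. Hence
\[
\dot v=-(Q+\lambda(x)I)v-\dot\omega x=-\nabla^2g(x)v .
\]

Now let $v_0$ be any vector tangent to the phase space at $x(0)$. Lemma \ref{lem:fix}, applied to $\N\zeta=L(G_{v_0}+\zeta)$, gives a function $\zeta$. Form $v$ from $G_{v_0}+\zeta$ as above. The function $L(G_{v_0}+\zeta)$ is continuous at $0$; for (SF) this uses $x(0)^Tv_0=0$. Therefore $v$ satisfies the variational equation on both half-lines, and
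\[
v(0+)-v(0-)=v_0,\qquad\|v(t)\|=O\big(e^{\gamma t}/m(t)\big).
\]
The quotient $t^{-1}\log m(t)$ tends to $\lambda(a)$ at $-\infty$ and to $\lambda(b)$ at $+\infty$. By \eqref{eq:choice}, $v(0-)$ is tangent to $W^u(a)$ and $v(0+)$ is tangent to $W^s(b)$. As $v_0$ was arbitrary, the intersection is transversal.
\end{proof}

In particular, (SF) is structurally stable by the theorem of Palis and Smale \cite{PS70}. Up to topological equivalence, its phase portrait survives every sufficiently $C^2$-small perturbation of $f$, quadratic or not.

We now describe the model flows. For $d\ge2$, the \emph{north--south flow} $N_d$ on $S^{d-1}$ is the translation $(y,s)\mapsto(y,s+t)$ on $S^{d-2}\times[-\infty,\infty]$, with each end collapsed to a point. The flow $N_1$ consists of two fixed points. Let $\Phi,\Phi'$ be flows on compact spaces $F,F'$. Their \emph{join} $F*F'$ is the flow
\[
(y,y',s)\mapsto(\Phi_ty,\ \Phi'_ty',\ s+t)
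\]
on $F\times F'\times[-\infty,\infty]$, where $(y,y',+\infty)$ is identified with $y$ and $(y,y',-\infty)$ with $y'$. We put $F*\emptyset=F$ and bracket repeated joins from the right. Two flows are \emph{conjugate} if a homeomorphism carries one to the other and preserves time.

We identify a solution $Z$ with $Z(0)\in\R^{n+1}$. The solutions then form the closed cone $\{m(x,1):m\ge0,\ x\in\A\}$, and the time shifts $\Phi_t$ form a continuous flow on it that commutes with positive scaling. For an invariant cone $C$, let $[C]$ be its space of rays with the induced flow. For the cone of all solutions, this is the gradient flow on $\A$. With $\gamma_j$ as in Lemma \ref{lem:band}, put
\[
U_j=\{Z:\ Z=O(e^{\gamma_jt})\text{ at }-\infty\},\qquad V_j=\{Z:\ Z=O(e^{\gamma_jt})\text{ at }+\infty\},
\]
so that $C_j=U_j\cap V_{j-1}$. By \eqref{eq:growth}, these cones do not change when $\gamma_j$ is moved by a small $\varepsilon>0$. In Lemma \ref{lem:splice} we therefore have $Z=\langle0,Z\rangle$ on $U_j$ for $\gamma=\gamma_j+\varepsilon$, and $Z=\langle Z,0\rangle$ on $V_j$ for $\gamma=\gamma_j-\varepsilon$. So \eqref{eq:shadow} gives
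\begin{equation}\label{eq:decay}
e^{-\gamma_jt}\|Z(t)\|\le K\|Z(0)\|e^{-\varepsilon|t|}\qquad(Z\in U_j,\ t\le0,\ \text{ or }\ Z\in V_j,\ t\ge0).
\end{equation}
In particular $U_j$, $V_j$ and $C_j$ are closed.

\begin{lem}\label{lem:ns}
For $1\le j\le q$, the flow on $[C_j]$ is conjugate to $N_{d_j}$.
\end{lem}
\begin{proof}
The bijection \eqref{eq:chart} is continuous and $[C_j]$ is compact. So it induces a homeomorphism $[C_j]\to S^{d_j-1}$, which settles the case $d_j=1$.

Let $d_j\ge2$. By Lemma \ref{lem:band}(i), the set $J'=\{i:k_{j-1}<i\le k_j,\ c_i\ne0\}$ is nonempty. Let $\Sigma\subset[C_j]$ correspond under \eqref{eq:chart} to the cone $\{\xi:\min_{i\in J'}c_i\xi_i=0\}$. Take a vector with entries $1/c_i$ for $i\in J'$. In the direction of this vector, the cone is the graph of a continuous positively homogeneous function over a hyperplane. Hence $\Sigma$ is homeomorphic to $S^{d_j-2}$.

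For $i\in J'$, the product $c_ix_i=-c_i^2/(\alpha_i+\lambda)$ is positive at $a_j$ and negative at $b_j$. So neither point lies in $\Sigma$. Along a trajectory from $a_j$ to $b_j$, the function $c_ie^{\alpha_it}z_i$ has derivative $-c_i^2e^{\alpha_it}m<0$. It therefore changes sign exactly once, at a time $\tau_i$. The shifted solution $\Phi_sZ$ represents a point of $\Sigma$ if and only if $s=\min_{i\in J'}(\tau_i-t_i)$. Thus $(y,s)\mapsto\Phi_sy$ is a continuous bijection from $\Sigma\times\R$ onto $[C_j]\setminus\{a_j,b_j\}$.

As $s\to\pm\infty$, the objective value at $\Phi_sy$ converges monotonically, and hence uniformly on $\Sigma$ by Dini's theorem. The points $b_j$ and $a_j$ are the unique minimizer and maximizer of the objective on the compact set $[C_j]$, so $\Phi_sy$ converges to them uniformly. The bijection thus extends to a continuous bijection from the compact space of $N_{d_j}$ onto $[C_j]$, which is a conjugacy.
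\end{proof}

\begin{lem}\label{lem:prod}
For $1\le j\le q$, the flow on $[V_{j-1}]$ is conjugate to $[C_j]*[V_j]$.
\end{lem}
\begin{proof}
Use Lemma \ref{lem:splice} with $\gamma=\gamma_j$. By uniqueness, $\langle\cdot,\cdot\rangle$ commutes with time shifts and with positive scaling. It is also continuous. Indeed, let $Z_l^\pm\to Z^\pm$. By \eqref{eq:shadow}, the solutions $\langle Z_l^-,Z_l^+\rangle$ are bounded at $t=0$. Every limit point satisfies \eqref{eq:shadow} for $Z^\pm$, and so equals $\langle Z^-,Z^+\rangle$.

Since $\gamma_j<\gamma_{j-1}$, the maps
\[
Z\mapsto\big(\langle0,Z\rangle,\langle Z,0\rangle\big),\qquad(Y,Y')\mapsto\langle Y',Y\rangle
\]
send $V_{j-1}$ to $C_j\times V_j$ and $C_j\times V_j$ to $V_{j-1}$. By uniqueness they are inverse to each other. Hence $[V_{j-1}]$ is conjugate to $[C_j\times V_j]$. If $V_j=\{0\}$, we are done.

Otherwise, for nonzero $Y\in C_j$ and $Y'\in V_j$ and for $s\in\R$, put
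\[
R(Y,Y',s)=\int_{-s}^{\infty}e^{-\gamma t}\|Y'(t)\|\,dt\ \Big/\int_{-\infty}^{-s}e^{-\gamma t}\|Y(t)\|\,dt .
\]
By \eqref{eq:decay}, $R$ is continuous. It increases strictly from $0$ to $\infty$ with $s$, and both limits are uniform for $\|Y(0)\|=\|Y'(0)\|=1$. Moreover, $R(\Phi_tY,\Phi_tY',s+t)=R(Y,Y',s)$. The ray of $(RY,Y')$ depends only on $s$ and on the rays of $Y$ and $Y'$. It tends to the ray of $(Y,0)$ as $s\to+\infty$, and to the ray of $(0,Y')$ as $s\to-\infty$. This defines a continuous bijection from the compact space $[C_j]*[V_j]$ onto $[C_j\times V_j]$ that commutes with the flows.
\end{proof}

The two lemmas combine into the normal form.

\begin{thm}\label{thm:join}
Let the instance be nondegenerate, and let $d_1,\dots,d_q$ be as in Lemma \ref{lem:band}. Then (SF) is conjugate to
\[
N_{d_1}*\dots*N_{d_q},\qquad d_1+\dots+d_q=n .
\]
For $p\ge3$, the restriction of (RF) to its global attractor is conjugate to
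\[
N_{d_1}*\dots*N_{d_q}*\{{\rm point}\},\qquad d_1+\dots+d_q\le n .
\]
\end{thm}
\begin{proof}
All multipliers are below $\gamma_0$, so $[V_0]=\A$ by \eqref{eq:growth}. By Lemma \ref{lem:band}(ii) and \eqref{eq:order}, $[V_q]$ is empty for (SF) and equals $\{b_{q+1}\}$ for (RF). Apply Lemmas \ref{lem:prod} and \ref{lem:ns} for $j=1,\dots,q$.
\end{proof}

\begin{cor}\label{cor:count}
Two nondegenerate instances of (SF) are conjugate if and only if they have the same Morse indices, counted with multiplicity. The same holds for the global attractors of (RF) with $p\ge3$. For fixed $n\ge2$, $p$ and $\sigma$, there are exactly $2^{n-1}$ and $2^n$ conjugacy classes, respectively.
\end{cor}
\begin{proof}
The sorted list of indices is $0,\,k_1-1,\,k_1,\,k_2-1,\dots$. It determines $(d_1,\dots,d_q)$ and is determined by it. So equal lists give conjugate flows by Theorem \ref{thm:join}. Conversely, unstable manifolds lie in $\A$, and a conjugacy preserves their dimensions.

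There are $2^{n-1}$ sequences of positive integers with sum $n$. Including the empty sequence, there are $2^n$ with sum at most $n$. To realize a nonempty one, let $Q$ have $q$ distinct negative eigenvalues whose multiplicities, from the smallest eigenvalue upwards, are $d_1,\dots,d_q$. Let any remaining eigenvalues equal $1$, and take $c=\varepsilon(1,\dots,1)^T$. For small $\varepsilon>0$, the function $\psi$ takes values below $1$ in each maximal subinterval of $\Lambda$ without poles. By convexity all roots of $\psi=1$ are simple. The instance is thus nondegenerate, and each pole lies in its own compact band. The empty sequence is realized for (RF) by $Q=-I$ and large $\|c\|$.
\end{proof}

\section{Conclusion and discussions}\label{sec5}
For the three dynamics studied here, the secular function that orders the stationary values also controls the trajectories between stationary points. In a nondegenerate instance, the connections are exactly those along which the Morse index drops. The two flows are Morse--Smale, so their dynamics on the global attractor can change only when a stationary point degenerates.

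These conclusions do not follow from radial symmetry and convexity of the regularizer alone. Take
\[
Q={\rm diag}(-6,-2),\qquad c=(30,3)^T,\qquad a=(6,3)^T,\qquad b=(10,-3)^T .
\]
On the segment $x(s)=a+s(b-a)$, $0\le s\le1$, the quantity $\|x(s)\|^2=45+12s+52s^2$ has positive derivative. So there is a smooth function $\rho$ on $[0,\infty)$ with $\rho',\rho''>0$ and $\rho'(\|x(s)\|^2)=1+2s$. For $\tilde g(x)=f(x)+\frac12\rho(\|x\|^2)$ one computes
\[
-\nabla\tilde g(x(s))=2s(1-s)(b-a),\qquad
\nabla^2\tilde g(a)=\begin{bmatrix}7&6\\6&2\end{bmatrix},\qquad
\nabla^2\tilde g(b)=\frac1{29}\begin{bmatrix}13&-30\\-30&38\end{bmatrix}.
\]
Both determinants are negative. The open segment is therefore a trajectory between two nondegenerate saddles of index one, and it is not a transversal intersection.

The ordering of values in \cite{WSX21} holds for all $p>2$, whereas our proofs need $p\ge3$ for the inequalities of Minkowski and H\"older. We have not been able to settle the remaining range.

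\begin{conj}
Theorems \ref{thm:conn}, \ref{thm:ms} and \ref{thm:join} hold for (RF) with $2<p<3$.
\end{conj}

\end{document}
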